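# Minimax Distribution-Free Matrix Prediction Under Arbitrary Missingness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction intervals for one entry of an exchangeable matrix when other entries are missing in an arbitrary, possibly adversarial, pattern. Shao and Zhang (2023) showed that row-conditional coverage is achievable, but did not bound the size of the resulting sets. We give a method with the same finite-sample coverage guarantee, computed from one eigendecomposition of the data, and bound its distance from the oracle interval. If the missingness level is $\delta$ and the mean function has rank-$r$ approximation error at most $r^{-\beta}$, this distance is $O(\delta^{\beta/(2\beta+1)})$. We prove a matching lower bound. We also show that for some matrices, any fixed positive missing rate makes every valid method almost uninformative, even when entries are missing completely at random.

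## 1 Introduction

### 1.1 Problem set up

Put $N=n+1$. Call an $N\times N$ matrix *admissible* if it is symmetric, has zero diagonal, and has entries in $[-1,1]$.

**Assumption 1 (Exchangeability).** The matrix $A$ is admissible. There are i.i.d. latent variables $\xi_1,\dots,\xi_N$ such that, given $\xi$, the entries $A_{ij}$, $i<j$, are independent with laws $W(\xi_i,\xi_j;\cdot)$, for a symmetric measurable kernel $W$.

We impose Assumption 1 throughout. By the Aldous–Hoover theorem, the matrices of Shao and Zhang (2023) are mixtures of such models, after rescaling and discarding the diagonal. Coverage guarantees pass to mixtures. The latent space may be any standard Borel space, since it can be encoded in $[0,1]$.

A *mask* is a symmetric binary matrix $M$ with zero diagonal and $M_{Nn}=1$. We see $M$ and the entries with $M_{ij}=0$, and we want to predict $A_{Nn}$. The mask may depend on $A$, on $\xi$ and on further randomness.

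**Definition 1.1.** A possibly randomized method with output $\mathcal I\subseteq[-1,1]$ is *row-conditionally valid* if
$$\mathbb P(A_{Nn}\in\mathcal I\mid \xi_N=u)\ge 1-\alpha$$
for every $u$, every $W$ and every missing mechanism. It is *marginally valid* if this holds without the conditioning.

### 1.2 Conformal prediction with missing entries

Conformal prediction (Vovk et al., 2005) compares the score of the target with other scores exchangeable with it. An arbitrary mask destroys exchangeability, so Shao and Zhang (2023) define scores on the complete matrix. They prove three kinds of results.

- Full conformal prediction over all completions is row-conditionally valid (their Theorem 3.1). It requires a search over all missing values, and their upper bound on coverage applies only when the target is the sole missing entry.
- A neighborhood-smoothing score with an algorithmic stability bound gives a tractable valid method (their Theorems 3.2 and 3.3). Its length is not bounded.
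- Missing an $\alpha$ proportion of entries forces trivial predictions (their Theorem 3.4). No lower bound is given for smaller proportions.

Their empirically best method uses a singular value decomposition (SVD) and has no coverage guarantee. They ask for finite-sample theory for it, and for less conservative stability bounds.

### 1.3 Related work

Other conformal methods for matrices restrict the mask. Gui et al. (2023) assume independent sampling of entries. Lunde et al. (2026) assume that the data and the mask are jointly exchangeable. They prove finite-sample validity for sampled entries, and asymptotic validity for missing entries under a graphon model for the mask. These guarantees concern randomly located targets and do not cover adversarial masks.

Ndiaye (2022) introduced the use of stability bounds to enclose a full conformal set, and Shao and Zhang adapted it to missing entries. Our algorithm follows this scheme. Related certificates against data poisoning appear in Zargarbashi et al. (2024) and Scholten and Günnemann (2024). Ma et al. (2024, 2026) obtain minimax rates for means and their confidence intervals when i.i.d. data are missing not at random. We use their observation that a likelihood-ratio bound lets such missingness imitate completely random missingness.

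Spectral thresholding of a complete or randomly sampled matrix is analyzed by Chatterjee (2015), Xu (2018) and Chen and Lei (2024). Our complete-data error estimate is of their type. To our knowledge, no earlier work gives an accuracy rate, or a matching lower bound, for valid matrix prediction under arbitrary masks.

### 1.4 Our contributions

First, we prove a computable entrywise stability bound for a smoothly thresholded SVD (Theorem 3.1). It needs no eigengap, rank or incoherence assumption.

Second, we strengthen the validity theorems of Shao and Zhang. Theorem 3.2 gives their coverage guarantee, under their assumptions, in $O(N^3)$ operations. Under a regularity condition on the noise, it also bounds both over-coverage and the distance to the oracle interval, with many entries missing.

Third, we give fundamental limits below the proportion $\alpha$. Theorem 3.3 shows that our rate is minimax optimal up to a constant. Theorem 3.4 shows that no positive missing rate is harmless for all models.

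## 2 Understanding the problem

### 2.1 Validity versus accuracy

Returning $[-1,1]$ with probability $1-\alpha$, and the empty set otherwise, is valid and has expected length $2(1-\alpha)$. We therefore need a benchmark for accuracy.

Let $f(u,v)$ be the mean of $W(u,v;\cdot)$ and put $\varepsilon_{ij}=A_{ij}-f(\xi_i,\xi_j)$. Let $G_u$ be the distribution function of $|\varepsilon_{Nn}|$ given $\xi_N=u$, with $(1-\alpha)$-quantile $q(u)$. The *oracle interval* is
$$\mathcal I^*=\{y\in[-1,1]:|y-f(\xi_N,\xi_n)|\le q(\xi_N)\}.$$
For i.i.d. symmetric unimodal noise, it is a shortest set with coverage $1-\alpha$ given $W$ and $\xi$. As in Lei and Wasserman (2014), our loss is the Lebesgue measure $|\mathcal I\triangle\mathcal I^*|$ of the symmetric difference. This bounds the difference in lengths.

**Assumption 2 (Noise regularity).** There are $\Gamma,\gamma>0$ such that every $W(u,v;\cdot)$ has a density bounded by $\Gamma$, and
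$$|G_u(t)-(1-\alpha)|\ge\gamma|t-q(u)|\qquad\text{for all $u$ and all }t\in[0,2].$$

This holds for i.i.d. noise with a bounded density, provided the density of $|\varepsilon_{ij}|$ is bounded away from zero near $q$. It imposes no smoothness on $f$, and it is not needed for validity.

### 2.2 Measuring missingness and complexity

Write $\|\cdot\|$ for the Euclidean and operator norms, and put $m_i=\sum_jM_{ij}$. The masks of *level* $\delta$ are
$$\mathcal M_\delta=\{M:\ \|M\|\le\delta N,\ m_n\le\delta N,\ m_N\le\delta N\}.$$
This class contains every mask with at most $\delta N$ missing entries per row. It also contains every mask with $m_n,m_N\le\delta N$ and at most $\delta^2N^2$ ones in total.

Let $\omega_1,\omega_2,\dots$ be the eigenvalues of the integral operator with kernel $f$, in decreasing absolute value. The error of the best rank-$r$ approximation to $f$ in $L^2$ is $a_r(f)=(\sum_{k>r}\omega_k^2)^{1/2}$. Define
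$$\rho(f,\delta)=\min_{r\ge1}\{r\delta+a_r(f)^2\}^{1/2}.$$
Three cases are of interest.

1. For every $f$, $\rho(f,\delta)\to0$ as $\delta\to0$.
2. If $f$ has rank at most $r$, then $\rho\le\sqrt{r\delta}$.
3. On $\mathcal F_\beta=\{f:a_r(f)\le r^{-\beta}\text{ for all }r\ge1\}$, taking $r=\lceil\delta^{-1/(2\beta+1)}\rceil$ gives $\rho\le\sqrt3\,\delta^{\beta/(2\beta+1)}$ for $\delta\le1$.

## 3 Our method and theoretical justifications

All proofs are in the Supplemental Material.

### 3.1 Algorithmic stability of a thresholded SVD

Fix $\lambda>0$ before seeing the data or the mask. Let $F$ be the odd function with
$$F(x)=\begin{cases}0,&0\le x\le\lambda,\\ (x-\lambda)^2/(2\lambda),&\lambda\le x\le2\lambda,\\ x-3\lambda/2,&x\ge2\lambda.\end{cases}$$
For admissible $B$, let $\check B$ be $N\,F(B/N)$ with entries clipped to $[-1,1]$. Here $F$ acts on the eigenvalues.

Let $\Pi(B;\nu)$ be the projection onto the eigenvectors of $B/N$ whose eigenvalues exceed $\nu$ in absolute value. Define its rank and normalized leverages by
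$$d(B;\nu)=\operatorname{rank}\Pi(B;\nu),\qquad \ell_i(B;\nu)=\sqrt N\,\|\Pi(B;\nu)e_i\|.$$
Both are nonincreasing in $\nu$, and $N^{-1}\sum_i\ell_i(B;\nu)^2=d(B;\nu)$. For $h>0$, set
$$L_i=2\ell_i(B;\lambda/4)+10h/\lambda,\qquad \tau_{ij}=\min\{2,\ 3h(L_i+L_j)+6\lambda hL_iL_j\}.\tag{1}$$

**Theorem 3.1 (Stability bound).** *Let $B,B'$ be admissible and $E=(B'-B)/N$. Suppose $\|E\|\le\lambda h$ with $0<h\le1/4$. There is a set $\mathcal J$ of at most $2N\lambda^2d(B;\lambda/4)$ indices such that*
$$|\check B'_{ij}-\check B_{ij}|\le\tau_{ij}\qquad\text{for all }i,j\notin\mathcal J.$$
*The set $\mathcal J$ contains no index $i$ with $\sqrt N\|Ee_i\|\le h$.*

The set $\mathcal J$ depends on $B'$. However, the bound on its size and the numbers $\tau_{ij}$ can be computed from $B$ and $h$ alone, which is all that calibration needs.

### 3.2 A fast algorithm and its guarantees

**Algorithm 1.** *Input:* $M$, the observed entries, $\alpha$ and $\lambda$.

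1. Put $h=\max\{\sqrt{m_n/N},\sqrt{m_N/N},\|M\|/(N\lambda)\}$. If $h>1/4$, return $[-1,1]$.
2. Fill the missing entries with zeros to obtain $B$. Compute $\check B$ and the bounds (1).
3. For $j\le n$, put $R_j=\min\{2,|A_{Nj}-\check B_{Nj}|+\tau_{Nj}\}$ if $M_{Nj}=0$, and $R_j=2$ otherwise.
4. Put $k^*=\lceil(1-\alpha)n\rceil+\lfloor2N\lambda^2d(B;\lambda/4)\rfloor$. Let $\hat q$ be the $k^*$-th smallest $R_j$, or $2$ if $k^*>n$.
5. Return $\mathcal I=\{y\in[-1,1]:|y-\check B_{Nn}|\le\hat q+\tau_{Nn}\}$.

**Theorem 3.2 (Main theorem).**

*(a) For every $n$ and $\lambda$, Algorithm 1 is row-conditionally valid under arbitrary missingness.*

*There is an absolute constant $c_0$ for which the following also hold. Suppose Assumption 2 holds, $c_0/N\le\delta\le1/64$ and $\lambda=\sqrt\delta$. Then, with $C$ depending only on $\Gamma$ and $\gamma$:*

*(b) The distance to the oracle satisfies*
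$$\mathbb E\max_{M\in\mathcal M_\delta}|\mathcal I\triangle\mathcal I^*|\le C\rho(f,\delta).$$

*(c) For every mechanism with values in $\mathcal M_\delta$, the probability that exactly one of $\mathcal I$ and $\mathcal I^*$ contains $A_{Nn}$ is at most $C\rho(f,\delta)$. In particular,*
$$1-\alpha\le\mathbb P(A_{Nn}\in\mathcal I)\le1-\alpha+C\rho(f,\delta).$$

The maximum in (b) is inside the expectation, so the mask may be chosen after seeing everything. The algorithm does not use $r$, $\beta$, $\Gamma$ or $\gamma$.

**Remark 3.1.** With i.i.d. noise, the oracle has coverage exactly $1-\alpha$ given $(\xi_n,\xi_N)$. Part (c) then gives
$$\mathbb E\big|\mathbb P(A_{Nn}\in\mathcal I\mid\xi_n,\xi_N)-(1-\alpha)\big|\le C\rho(f,\delta).$$
Thus row-column-conditional validity holds approximately, for every measurable $f$.

### 3.3 Fundamental limits

Fix an integer $k\ge2$. Let $g\in C^2(\mathbb R)$ be a mean-zero density that is positive exactly on $(-\frac12,\frac12)$ and satisfies $\int|g'/g|^kg<\infty$. An example is $g(y)\propto(1-4y^2)_+^{k+1}$. I.i.d. noise with density $g$ satisfies Assumption 2, with constants depending only on $g$ and $\alpha$.

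**Theorem 3.3 (Matching lower bound).** *Let $\beta>0$. There are $c,N_0>0$, depending only on $\alpha,\beta,k,g$, with the following property. For $N\ge N_0$ and $N^{-1+1/k}\le\delta\le1$, there is $f\in\mathcal F_\beta$ with $|f|\le1/2$ such that, under i.i.d. noise with density $g$, every method satisfies*
$$\mathbb E\max_{M\in\mathcal M_\delta}|\mathcal I\triangle\mathcal I^*|\ge c\,\delta^{\beta/(2\beta+1)}.$$
*This includes randomized methods, methods that know $f$ and $g$, and methods with no coverage guarantee.*

Hence, for large $N$ and $N^{-1+1/k}\le\delta\le1/64$, the minimax risk over $\mathcal F_\beta$ has order exactly $\delta^{\beta/(2\beta+1)}$. Algorithm 1 attains it for all $\beta$ at once, so distribution-free validity costs only a constant factor.

**Remark 3.2.** If the maximum is restricted to masks with at most $\delta N$ missing entries in *every* row, the same proof gives the lower bound $c(\delta N^{-1/k})^{\beta/(2\beta+1)}$.

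The masks in this proof hide nothing in rows $n$ and $N$ except the target. They shift the apparent latent positions of the other nodes, in directions determined by the noise in row $N$. That noise then looks like signal. The mere possibility of such a mask limits a valid method even when the actual mask is benign.

**Theorem 3.4 (No positive missing rate is harmless).** *For all $\kappa,\eta\in(0,1)$ there is a model $W$, satisfying Assumption 2 and $|\mathcal I^*|\le\eta$, for which the following holds for every $n\ge2$.*

*Let $M$ be independent of $(\xi,A)$, with $M_{ij}$, $i<j<n$, i.i.d. Bernoulli with parameter $\kappa'\ge\kappa$. Then every method that is marginally valid for this $W$ under all missing mechanisms satisfies*
$$\mathbb E|\mathcal I|\ge2(1-\alpha)-\eta.$$

Rows $n$ and $N$ may be fully observed apart from the target, and $\kappa$ may be far smaller than $\alpha$. Still, no valid method improves on the data-free rule of Section 2.1 by more than $\eta$.

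**Corollary 3.5.** *Suppose the non-target entries are missing independently with probability $\kappa_n$, independently of $(\xi,A)$. There is a sequence of row-conditionally valid methods with $\mathbb E|\mathcal I\triangle\mathcal I^*|\to0$ for every $W$ satisfying Assumption 2 if and only if $\kappa_n\to0$.*

## 4 Discussion

With complete data, spectral thresholding has root mean squared error of order $N^{-\beta/(2\beta+1)}$ under this type of spectral decay (Xu, 2018; Chen and Lei, 2024). Our results show that arbitrary missingness at level $\delta$ replaces $N$ by $1/\delta$ in this rate.

Several limitations remain. The constants in (1) are not optimized, so Algorithm 1 is informative only for small $\delta$, and we report no experiments. Its accuracy requires an upper bound on the missingness level in advance, although its validity does not. The accuracy bounds average over $\xi_N$. Finally, Theorem 3.3 concerns the symmetric difference and uses a high-dimensional latent space. Faster rates may hold for excess length alone, or for smooth graphons on $[0,1]^2$.

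# Supplemental Material

We use two published bounds. Let $X$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent, centered and bounded by $2$. For an absolute constant $C$,
$$\mathbb P(\|X\|>C\sqrt N)\le4e^{-N},\tag{2}$$
$$\mathbb E\|X\|\le C\Big\{\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\sqrt{\log N}\Big\}.\tag{3}$$
See Vershynin (2018, Corollary 4.4.8) and Bandeira and van Handel (2016, Section 3), respectively.

## A Proof of Theorem 3.1

The first lemma is an instance of a standard Fourier argument (Aleksandrov and Peller, 2016).

**Lemma A.1.** *For symmetric $T,T'$,*
$$\|F(T')-F(T)\|\le4\|T'-T\|,\qquad \|F(T')-F(T)\|_{\rm F}\le\|T'-T\|_{\rm F}.$$

*Proof.* The function $\operatorname{tri}(x)=(1-|x|)_+$ is a characteristic function, and
$$F'(x)=1-2\operatorname{tri}(x/(2\lambda))+\operatorname{tri}(x/\lambda).$$
Hence $F(x)=\int\frac{e^{itx}-1}{it}\,\mu(dt)$ for a signed measure $\mu$ of total variation at most $4$, where the integrand is read as $x$ at $t=0$. The first claim follows from $\|e^{itT'}-e^{itT}\|\le|t|\,\|T'-T\|$.

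For orthonormal eigenpairs $(x_a,v_a)$ of $T$ and $(x'_b,v'_b)$ of $T'$,
$$\|F(T')-F(T)\|_{\rm F}^2=\sum_{a,b}\{F(x'_b)-F(x_a)\}^2\langle v_a,v'_b\rangle^2.$$
Since $F$ is $1$-Lipschitz, the second claim follows. ∎

The next lemma is a row-wise version of the Sylvester-equation argument of Davis and Kahan (1970).

**Lemma A.2.** *Let $X,X'$ be admissible, $S=X/N$, $S'=X'/N$ and $E=S'-S$. For $\nu>0$, put $\Pi'=\Pi(X';\nu)$, $Q=\mathrm{Id}-\Pi(X;\nu/2)$ and*
$$b_i=\sqrt N\|\Pi'Ee_i\|+\|E\|\,\ell_i(X;\nu/2)+2\|E\|/\nu.$$
*Then*
$$\sqrt N\|S'\Pi'Qe_i\|\le b_i,\qquad \ell_i(X';\nu)\le\ell_i(X;\nu/2)+b_i/\nu.$$

*Proof.* Let $V$ be the inverse of $S'$ on the range of $\Pi'$, and zero on its orthogonal complement. Then $\|V\|\le1/\nu$. For $Y=S'\Pi'Q$ we have $VY=\Pi'Q$, so
$$Y=\Pi'EQ+VY(QS).$$
Since $\|QS\|\le\nu/2$, iteration gives
$$Y=\sum_{m\ge0}V^m\Pi'EQS^m.$$
Apply this series to $\sqrt Ne_i$. Writing $Qe_i=e_i-\Pi(X;\nu/2)e_i$ bounds the term $m=0$ by the first two terms of $b_i$. Admissibility gives $\sqrt N\|Se_i\|\le1$, so the other terms contribute at most
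$$\sum_{m\ge1}\nu^{-m}\|E\|(\nu/2)^{m-1}=2\|E\|/\nu.$$
The second claim follows from $\Pi'e_i=\Pi'\Pi(X;\nu/2)e_i+VYe_i$. ∎

*Proof of Theorem 3.1.* Let $\mathcal J$ be the set of $i$ for which
$$\sqrt N\|\Pi(B;\lambda/4)Ee_i\|>h\quad\text{or}\quad\sqrt N\|\Pi(B';\lambda/2)Ee_i\|>h.$$
It contains no index with $\sqrt N\|Ee_i\|\le h$. Since $\|E\|\le\lambda/4$, Weyl's inequality shows that both projections have rank at most $d=d(B;\lambda/4)$. For either projection $\Pi$,
$$\sum_iN\|\Pi Ee_i\|^2=N\|\Pi E\|_{\rm F}^2\le Nd\lambda^2h^2.$$
Thus $|\mathcal J|\le2N\lambda^2d$.

For $i\notin\mathcal J$, Lemma A.2 with $(X,X')=(B,B')$ and $\nu=\lambda/2$ gives
$$\ell_i(B';\lambda/2)\le(1+2h)\ell_i(B;\lambda/4)+10h/\lambda\le L_i.$$
Also $\ell_i(B;\lambda/2)\le L_i$.

Put $T=B/N$, $P=\Pi(B;\lambda/2)$ and $Q=\mathrm{Id}-P$, and define $T',P',Q'$ likewise. Note that $|F(x)|\le|x|\mathbf 1\{|x|>\lambda\}$. Lemma A.2 with $\nu=\lambda$, applied in both directions, therefore gives
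$$\sqrt N\|F(T')Qe_i\|,\ \sqrt N\|F(T)Q'e_i\|\le3h+\lambda hL_i\qquad(i\notin\mathcal J).$$
Since $F(T)Q=0$ and $Q'F(T')=0$,
$$F(T')-F(T)=P'\{F(T')-F(T)\}P-Q'F(T)P+P'F(T')Q.$$
Let $i,j\notin\mathcal J$. By Cauchy–Schwarz and Lemma A.1, $N$ times the $(i,j)$ entry has absolute value at most
$$4\lambda hL_iL_j+(3h+\lambda hL_i)L_j+L_i(3h+\lambda hL_j).$$
Clipping does not increase differences, and it bounds them by $2$. This gives (1). ∎

We record two consequences for the case $h\le\lambda$. With $b=\lambda(L_i+L_j)$,
$$\tau_{ij}\le\min\{2,\,3b+3b^2/2\}\le4\lambda(L_i+L_j).\tag{4}$$
Also, Lemma A.2 with $(X,X')=(B',B)$ and $\nu=\lambda/4$ gives
$$\ell_i(B;\lambda/4)\le2\ell_i(B';\lambda/8)+36\qquad(i\notin\mathcal J).\tag{5}$$

## B Proof of Theorem 3.2

### B.1 Validity

Put $S_j=|A_{Nj}-\check A_{Nj}|\in[0,2]$ and $k_0=\lceil(1-\alpha)n\rceil$. The map $A\mapsto\check A$ commutes with relabeling, so $S_1,\dots,S_n$ are exchangeable given $\xi_N=u$. The event $S_n\le S_{(k_0)}$ therefore has conditional probability at least $1-\alpha$. We show that it implies coverage for every mask.

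The case $h>1/4$ is immediate. Otherwise apply Theorem 3.1 with $B'=A$. This is allowed because $|A-B|\le M$ entrywise, so $\|E\|\le\|M\|/N\le\lambda h$. For $i\in\{n,N\}$ we have $\sqrt N\|Ee_i\|\le\sqrt{m_i/N}\le h$, so $n,N\notin\mathcal J$.

It follows that $S_j\le R_j$ for all $j\le n$ outside $\mathcal J$. Since $k^*\ge k_0+|\mathcal J|$, we get $S_{(k_0)}\le\hat q$. On the event above,
$$|A_{Nn}-\check B_{Nn}|\le S_n+\tau_{Nn}\le\hat q+\tau_{Nn}.$$
This proves (a).

### B.2 Accuracy

Write $\rho=\rho(f,\delta)$, $f_j=f(\xi_N,\xi_j)$, $\varepsilon_j=\varepsilon_{Nj}$ and $q=q(\xi_N)$. Constants $C$ depend only on $\Gamma$ and $\gamma$. Take $c_0\ge8$, and note that $\rho^2\ge\delta\ge8/N$. For admissible $X$, define
$$H_j(X;\nu)=|\check X_{Nj}-f_j|+\lambda\{1+\ell_N(X;\nu)+\ell_j(X;\nu)\}.$$

**Step 1: a bound that does not involve the mask.** Let $M\in\mathcal M_\delta$, so that $h\le\lambda\le1/8$. Theorem 3.1, (4) and (5) give
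$$|\check B_{Nj}-f_j|+\tau_{Nj}\le\Delta_j:=C\,H_j(A;\lambda/8)\qquad(j\notin\mathcal J).\tag{6}$$
Put $d=d(A;\lambda/8)$. Since $\|E\|\le\lambda^2\le\lambda/8$, Weyl's inequality gives $d(B;\lambda/4)\le d$. Excluding $\mathcal J$ and the missing entries of row $N$, we obtain
$$\big|R_j-|\varepsilon_j|\big|\le\Delta_j\quad\text{for all but at most }2N\delta d+N\delta\text{ indices }j\le n.\tag{7}$$

**Step 2: moments.** We claim that
$$\delta\,\mathbb E\,d(A;\lambda/16)\le C\rho^2,\qquad \mathbb EH_j(A;\lambda/16)^2\le C\rho^2.\tag{8}$$
Let $r$ attain the minimum defining $\rho$. Put $f_r(u,v)=\sum_{k\le r}\omega_k\varphi_k(u)\varphi_k(v)$, where the $\varphi_k$ are orthonormal eigenfunctions. Decompose $T=A/N=T_0+T_1+T_2$ as follows:

- $T_0=(f_r(\xi_i,\xi_j))/N$, diagonal included, has rank at most $r$;
- $T_2=(\varepsilon_{ij})/N$ has zero diagonal;
- $T_1$ is the remainder.

Bessel's inequality gives $\sum_k\omega_k^2\varphi_k(u)^2\le1$ almost everywhere. By Cauchy–Schwarz, $f_r(u,u)^2\le\sum_{k\le r}\varphi_k(u)^2$. Hence
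$$\mathbb E\|T_1\|_{\rm F}^2\le a_r(f)^2+r/N\le\rho^2.$$
For large enough $c_0$, (2) shows that $\Omega=\{\|T_2\|\le\lambda/32\}$ has probability at least $1-4e^{-N}$.

On $\Omega$, the singular values satisfy $s_{r+k}(T)\le s_k(T_1)+\lambda/32$. Therefore
$$d(A;\lambda/16)\le r+(32/\lambda)^2\|T_1\|_{\rm F}^2.$$
Off $\Omega$ this rank is at most $N$. The first part of (8) follows.

On $\Omega$, the matrix $F(T_0+T_2)$ has rank at most $r$. It is within $2\lambda$ of $T_0$ in operator norm, because $|F(x)-x|\le3\lambda/2$. With Lemma A.1 this gives
$$\|F(T)-T_0-T_1\|_{\rm F}\le2\|T_1\|_{\rm F}+2\lambda\sqrt{2r}.$$
By exchangeability,
$$\mathbb E(\check A_{Nj}-f_j)^2\le2\,\mathbb E\big[\|F(T)-T_0-T_1\|_{\rm F}^2\mathbf 1_\Omega\big]+16e^{-N}\le C\rho^2,$$
and $\mathbb E\ell_i(A;\lambda/16)^2=\mathbb E\,d(A;\lambda/16)$ for every $i$. This proves (8).

**Step 3: few residuals lie near a given threshold.** For $t$ a function of $\xi_N$, put
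$$Z(t)=n^{-1}\#\big\{j\le n:\big||\varepsilon_j|-t\big|\le\Delta_j\big\}.$$
We claim that $\mathbb EZ(t)^2\le C\rho^2$. The difficulty is that $\Delta_j$ depends on the residuals.

Fix distinct $j,k\le n$. Let $A'$ be any admissible matrix that agrees with $A$ outside the pairs $\{N,j\}$ and $\{N,k\}$. Then $E'=(A'-A)/N$ satisfies $\|E'\|\le4/N\le\lambda^2$, and $\sqrt N\|E'e_i\|\le\sqrt{8/N}\le\lambda$ for all $i$. Theorem 3.1 thus applies to $(A,A')$ with $h=\lambda$ and $\mathcal J=\varnothing$. Together with (4) and Lemma A.2 at $\nu=\lambda/8$, it gives
$$H_i(A';\lambda/8)\le C\,H_i(A;\lambda/16)\qquad(i=j,k).$$
Let $\bar\Delta_j,\bar\Delta_k$ be the suprema of $\Delta_j,\Delta_k$ over these $A'$. They are measurable because $H_i$ is lower semicontinuous in the matrix. By (8), their second moments are at most $C\rho^2$.

Condition on $\xi$ and on all entries except $A_{Nj},A_{Nk}$. This fixes $t$, $\bar\Delta_j$ and $\bar\Delta_k$, while $\varepsilon_j,\varepsilon_k$ are independent with densities at most $\Gamma$. So the probability that both $j$ and $k$ are counted in $Z(t)$ is at most
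$$16\Gamma^2\,\mathbb E\bar\Delta_j\bar\Delta_k\le C\rho^2.$$
The diagonal terms contribute at most $1/n$ to $\mathbb EZ(t)^2$. The claim follows.

**Step 4: the quantile.** Let $\hat G$ be the empirical distribution function of $|\varepsilon_1|,\dots,|\varepsilon_n|$. These variables are i.i.d. given $\xi_N$, so $\mathbb E\{\hat G(t)-G_{\xi_N}(t)\}^2\le1/n$. Put
$$U=(4N\delta d+N\delta+1)/n.$$
By (8), $\mathbb E\min(U,1)^2\le\mathbb EU\le C\rho^2$.

For every $M\in\mathcal M_\delta$, (7) and the definition of $k^*$ give
$$\big|\#\{j:R_j\le t\}-n\hat G(t)\big|\le nZ(t)+2N\delta d+N\delta,\qquad |k^*-(1-\alpha)n|\le2N\delta d+1.$$
For $0\le t<2$, we have $\hat q\le t$ exactly when $\#\{j:R_j\le t\}\ge k^*$.

Suppose that $|\hat q-q|>x$ for some $M\in\mathcal M_\delta$. Take $t=q+x$ if $\hat q>q$, and $t=q-x$ otherwise. Then $t\in[0,2)$, and the preceding facts and Assumption 2 give
$$\gamma x\le|G_{\xi_N}(t)-(1-\alpha)|\le|\hat G(t)-G_{\xi_N}(t)|+Z(t)+\min(U,1).$$
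For each of the two choices of $t$, the right side does not involve the mask and has second moment at most $C\rho^2$. Hence
$$\mathbb P\Big(\max_{M\in\mathcal M_\delta}|\hat q-q|>x\Big)\le C\rho^2/x^2.$$
Integrating the minimum of this bound and $1$ yields $\mathbb E\max_M|\hat q-q|\le C\rho$.

**Step 5: conclusion.** Put
$$D=\max_{M\in\mathcal M_\delta}\big\{|\hat q-q|+|\check B_{Nn}-f_n|+\tau_{Nn}\big\}.$$
Since $n\notin\mathcal J$, (6), (8) and Step 4 give $\mathbb ED\le C\rho$. Every $y\in\mathcal I\triangle\mathcal I^*$ satisfies $\big||y-f_n|-q\big|\le D$, and the set of such $y$ has measure at most $4D$. This proves (b).

Every mask hides the target, so $D$ is a function of $\xi$ and the other entries. Given these, $A_{Nn}$ has density at most $\Gamma$. It therefore falls in the above set with probability at most $4\Gamma\,\mathbb ED$. The oracle has coverage exactly $1-\alpha$, so (c) follows. ∎

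## C A coupling for the lower bounds

Fix $K\ge4$. Let $\xi_i=(v_i,x_i)$, where $v_i$ is uniform on the unit sphere of $\mathbb R^K$ and $x_i$ is an independent standard Gaussian vector in $\mathbb R^K$. Put
$$\theta_{ij}=\langle v_i,x_j\rangle+\langle v_j,x_i\rangle.$$
Given $\xi$, let $A_{ij}$ have density $p(\cdot\mid\theta_{ij})$ on $[-1,1]$, where $p$ is bounded, continuous, and $C^2$ in $\theta$. Where $p>0$, put $\psi(y,\theta)=\partial_\theta\log p(y\mid\theta)$. Define
$$\Psi_k=\sup_\theta\Big(\int|\psi(y,\theta)|^kp(y\mid\theta)\,dy\Big)^{1/k}.$$
Write $O=(A_{Nj},A_{nj})_{j<n}$ for the last two rows without the target.

The next lemma changes the target parameter by order one. It keeps $O$ fixed and changes the parameters $\theta_{ij}$, $i<j<n$, by order $1/K$. Its proof transports densities along a flow, in the spirit of Moser (1965).

**Lemma C.1.** *There are an angle $\phi'$ independent of $(\xi,A)$, and a function $\xi'$ of $(\xi,O,\phi')$ with associated parameters $\theta'_{ij}$, such that:*

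*(i) $(\xi',O)$ has the same law as $(\xi,O)$.*

*(ii) We have $\theta_{Nn}=\zeta+\sigma\sin\phi$ and $\theta'_{Nn}=\zeta+\sigma\sin\phi'$, where $\zeta,\sigma,\phi$ are functions of $\xi$. The law of $(\zeta,\sigma,\phi,\phi')$ depends only on $K$. As $K\to\infty$, $\sigma/\sqrt K\to1$ in probability, and $(\zeta,\sqrt K\phi,\sqrt K\phi')$ converges in law to a standard Gaussian vector in $\mathbb R^3$.*

*(iii) For $i<j<n$ and $k\ge2$,*
$$\|\theta'_{ij}-\theta_{ij}\|_{L^k}\le C_k\Psi_k/K,\qquad |\theta'_{ij}-\theta_{ij}|\le2|\phi-\phi'|\sup|\psi|.$$

*Proof.* We first move node $N$. Put $w=v_n$, and let $a$ be the unit vector along $x_n-\langle x_n,w\rangle w$. Almost surely we can write $v_N=u(\phi)$ uniquely, where
$$u(t)=cw+\sqrt{1-c^2}\,(b\cos t+a\sin t),$$
$c=\langle v_N,w\rangle$, $b$ is a unit vector orthogonal to $w$ and $a$, and $|\phi|<\pi/2$.

By rotational invariance, $\phi$ is independent of $(\xi_n,x_N,c,b)$, and $\sin\phi$ is distributed as one coordinate of a uniform unit vector in $\mathbb R^{K-1}$. Let $\phi'$ be an independent copy of $\phi$. Set $\xi'_n=\xi_n$ and $\xi'_N=(u(\phi'),x_N)$. Then $(\xi'_n,\xi'_N)$ has the same law as $(\xi_n,\xi_N)$.

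Part (ii) holds with
$$\zeta=\langle w,x_N\rangle+c\langle w,x_n\rangle,\qquad \sigma=\sqrt{1-c^2}\,\langle a,x_n\rangle.$$
Indeed, $c\to0$ in probability, $\langle a,x_n\rangle^2$ is $\chi^2_{K-1}$, and $\sqrt K\sin\phi$ converges to a standard Gaussian.

We next move the nodes $j<n$. Condition on $\xi_n,\xi_N,\phi'$ and $v_1,\dots,v_{n-1}$. The triples $(x_j,A_{Nj},A_{nj})$ are then independent with densities $\pi_{j,\phi}$, where
$$\pi_{j,t}(x,y,z)=\frac{e^{-\|x\|^2/2}}{(2\pi)^{K/2}}\,p\big(y\mid\langle u(t),x\rangle+\langle v_j,x_N\rangle\big)\,p\big(z\mid\langle w,x\rangle+\langle v_j,x_n\rangle\big).$$
For fixed $(y,z)$, consider the differential equation
$$\dot x=\psi\big(y,\langle u(t),x\rangle+\langle v_j,x_N\rangle\big)\,\dot u(t)\tag{9}$$
on the open set where $\pi_{j,t}>0$. Its vector field is $C^1$ there. The vector $\dot u(t)$ has norm at most $1$ and is orthogonal to both $u(t)$ and $w$. Hence the field has zero divergence, and along any solution
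$$\frac{d}{dt}\log\pi_{j,t}(x(t),y,z)=-\langle x,\dot x\rangle+\psi\,\langle\dot u,x\rangle=0.$$
Positive level sets of $(t,x)\mapsto\pi_{j,t}(x,y,z)$ are compact for $|t|\le\pi/2$, because $p$ is bounded. So solutions exist on this whole interval, in both time directions. By Liouville's theorem the flow preserves volume. It also preserves the value of the density, so it carries $\pi_{j,\phi}$ to $\pi_{j,t}$.

Solve (9) with $(y,z)=(A_{Nj},A_{nj})$ and $x_j(\phi)=x_j$, and put $\xi'_j=(v_j,x_j(\phi'))$. The new triples are conditionally independent with densities $\pi_{j,\phi'}$. These are the densities the model prescribes when node $N$ has latent variable $\xi'_N$. This proves (i).

Finally, let $\psi_j(t)$ be the scalar factor in (9) along the $j$-th solution. Then
$$\theta'_{ij}-\theta_{ij}=\int_\phi^{\phi'}\big\{\psi_j(t)\langle v_i,\dot u(t)\rangle+\psi_i(t)\langle v_j,\dot u(t)\rangle\big\}\,dt.$$
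This gives the second bound in (iii).

For the first bound, condition only on $(\xi_n,\xi_N,\phi')$. By the transport property, $\|\psi_j(t)\|_{L^k}\le\Psi_k$. The vector $v_i$ is independent of $\psi_j(t)$, and $\|\langle v_i,\dot u(t)\rangle\|_{L^k}\le C_kK^{-1/2}$. Minkowski's inequality bounds the conditional $L^k$ norm of the integral by $2C_k\Psi_kK^{-1/2}|\phi-\phi'|$. It remains to use
$$\|\phi\|_{L^k}\le\tfrac\pi2\|\sin\phi\|_{L^k}\le C_kK^{-1/2}.\qquad∎$$

**Completing the coupling.** Let $\mathcal H$ be the $\sigma$-field generated by $(\xi,O,\phi')$. Given $\mathcal H$, the entries of $A$ outside $O$ are independent with densities $p(\cdot\mid\theta_{ij})$. Let $A'$ share $O$ with $A$. Couple each remaining entry, independently over pairs, to an entry $A'_{ij}$ with density $p(\cdot\mid\theta'_{ij})$. For any choice of these couplings, (i) gives
$$(\xi',A')\overset d=(\xi,A).\tag{10}$$

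## D Proof of Theorem 3.3

Constants may now depend on $\alpha,\beta,k,g$. Let $C_1\ge1$ be a large constant, to be fixed below, and set
$$K=\big\lceil(C_1/\delta)^{1/(2\beta+1)}\big\rceil,\qquad s=\tfrac12(2K+1)^{-\beta}.$$
Use the model of Section C with
$$f(\xi_i,\xi_j)=\tfrac12\sin(s\theta_{ij}),\qquad p(y\mid\theta)=g\big(y-\tfrac12\sin(s\theta)\big).$$

**The mean belongs to $\mathcal F_\beta$.** Given $r\ge1$, choose $m\ge1$ with $(2K+1)^{m-1}\le r<(2K+1)^m$. The Taylor polynomial of $f$ in $\theta$ of degree $m-1$ is a polynomial of degree at most $m-1$ in the $2K$ coordinates of $\xi_i$. As a kernel it thus has rank at most $(2K+1)^{m-1}$. Since $\theta_{ij}\sim\mathcal N(0,2)$, we have $\mathbb E\theta_{ij}^{2m}\le4^mm!$. Hence
$$a_r(f)\le\frac{s^m\|\theta_{ij}^m\|_{L^2}}{m!}\le(2s)^m=(2K+1)^{-\beta m}\le r^{-\beta}.$$

**The two oracle intervals differ.** By Lemma C.1(ii), there is an absolute $c_1>0$ such that, for all large $K$, the event
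$$\mathcal E=\{|\theta_{Nn}|\le1,\ |\theta'_{Nn}|\le1,\ |\theta_{Nn}-\theta'_{Nn}|\ge1/2\}$$
has probability at least $2c_1$. Taking $C_1$ large ensures that $K$ is large enough.

On $\mathcal E$, the centers of the oracle intervals $\mathcal I^*$ and $\mathcal I^{*\prime}$ differ by at least $(s/4)\cos1$. Both intervals have the same radius $q\in(0,1/2)$, which depends only on $g$ and $\alpha$, and neither is truncated. Therefore $|\mathcal I^*\triangle\mathcal I^{*\prime}|\ge cs$ on $\mathcal E$.

**A small mask hides all disagreements.** For $i<j<n$, couple $A_{ij}$ and $A'_{ij}$ maximally. Let $M^\circ$ be the symmetric indicator matrix of disagreements among these pairs, and put $P=\mathbb E[M^\circ\mid\mathcal H]$.

We have $\Psi_k\le Cs$ and $\int|\partial_\theta p|\,dy\le Cs$. Thus $P_{ij}\le Cs|\theta'_{ij}-\theta_{ij}|$, and Lemma C.1(iii) gives
$$\|P_{ij}\|_{L^k}\le Cs^2/K\le C\delta/C_1.$$
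Here and below, $C$ does not depend on $C_1$. It follows that
$$\mathbb E\|P\|_{\rm F}\le CN\delta/C_1,\qquad \mathbb E\max_i\sum_jP_{ij}\le\Big\{\sum_i\mathbb E\Big(\sum_jP_{ij}\Big)^k\Big\}^{1/k}\le CN^{1+1/k}\delta/C_1.\tag{11}$$
Apply (3) to $M^\circ-P$ given $\mathcal H$, and use $N^{1/k}\le\delta N$. This yields
$$\mathbb E\|M^\circ\|\le C\delta N\big(C_1^{-1/2}+N^{-1/k}\sqrt{\log N}\big)\le c_1\delta N$$
once $C_1$ and $N_0$ are large.

Let $M$ be $M^\circ$ with the target added. Then $\|M\|=\max\{\|M^\circ\|,1\}$ and $m_n=m_N=1$. By Markov's inequality, $M\in\mathcal M_\delta$ with probability at least $1-c_1$.

**Conclusion.** Under $M$, the matrices $A$ and $A'$ give identical observations. Any method, run with the same random seed, returns the same set $\mathcal I$ on both. With probability at least $c_1$, we have both $M\in\mathcal M_\delta$ and
$$|\mathcal I\triangle\mathcal I^*|+|\mathcal I\triangle\mathcal I^{*\prime}|\ge|\mathcal I^*\triangle\mathcal I^{*\prime}|\ge cs.$$
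By (10), twice the risk is at least $c_1cs$. Since $s$ is at least a constant multiple of $\delta^{\beta/(2\beta+1)}$, the theorem follows. ∎

*Proof of Remark 3.2.* Replace $\delta$ by $\delta N^{-1/k}$ in the definition of $K$. The second bound in (11) becomes $CN\delta/C_1$. A sum $Y$ of independent Bernoulli variables satisfies $\mathbb Ee^Y\le e^{2\mathbb EY}$. Jensen's inequality, applied given $\mathcal H$, then shows
$$\mathbb E\max_i\sum_jM^\circ_{ij}\le\log N+2\,\mathbb E\max_i\sum_jP_{ij}\le c_1\delta N$$
for large $C_1$ and $N_0$. The rest of the argument is unchanged. ∎

## E Proofs of Theorem 3.4 and Corollary 3.5

*Proof of Theorem 3.4.* Put $z=\min\{\eta/8,\alpha/3\}$. In this proof, let $g$ be a smooth, strictly positive, $2$-periodic function with $\int_{-1}^1g=1$ and $\int_{-z}^zg\ge1-z$.

Choose $\Lambda$ so large that a $\mathcal N(0,\Lambda^2)$ variable, reduced modulo $2$, has density at most $(1+\eta/8)/2$. This is possible because that density is at most $\frac12\sum_{m\in\mathbb Z}e^{-\pi^2m^2\Lambda^2/2}$. Use the model of Section C with
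$$p(y\mid\theta)=g(y-\Lambda\theta),\qquad y\in[-1,1].$$
The dimension $K$ is chosen below, independently of $n$ and $\kappa'$.

**The oracle interval is short.** Let $\mu\in[-1,1)$ equal $\Lambda\theta_{Nn}$ modulo $2$. Given $\xi_N$, the term $\langle v_N,x_n\rangle$ is standard Gaussian and independent of $\langle v_n,x_N\rangle$. So $\mu$ has conditional density at most $1$, and $|\mu|\le1-z$ with conditional probability at least $1-2z$.

For such $\mu$, we have $|A_{Nn}-\mu|\le z$ with probability at least $1-z$, and hence $|f(\xi_N,\xi_n)-\mu|\le3z$. Therefore $G_u(4z)\ge1-3z\ge1-\alpha$. This gives $q(u)\le4z\le1/2$ and $|\mathcal I^*|\le\eta$.

The density of $|\varepsilon_{Nn}|$ is at least $\min g$ on $[0,1]$. Thus Assumption 2 holds with $\Gamma=\max g$ and $\gamma=(\min g)/4$.

**The observations agree.** Put $\Psi=\sup|\psi|<\infty$, which does not depend on $K$. Let
$$\mathcal G=\{2\Psi^2|\phi-\phi'|\le\kappa\}.$$
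By Lemma C.1(ii), $\mathbb P(\mathcal G)\to1$ as $K\to\infty$. On $\mathcal G$, Lemma C.1(iii) gives, for all $y$ and all $i<j<n$,
$$p(y\mid\theta'_{ij})\ge e^{-\kappa}p(y\mid\theta_{ij})\ge(1-\kappa')\,p(y\mid\theta_{ij}).$$
Take the mask $M$ of the theorem independent of $(\xi,A,\phi')$. On $\mathcal G$, for $i<j<n$, set $A'_{ij}=A_{ij}$ if $M_{ij}=0$. If $M_{ij}=1$, draw $A'_{ij}$ from the density
$$\{p(\cdot\mid\theta'_{ij})-(1-\kappa')p(\cdot\mid\theta_{ij})\}/\kappa'.$$
Off $\mathcal G$, draw these entries afresh from $p(\cdot\mid\theta'_{ij})$. In both cases, draw $A'_{Nn}$ afresh from $p(\cdot\mid\theta'_{Nn})$.

Given $\mathcal H$, these entries are independent with the required densities, so (10) holds. On $\mathcal G$, the matrices $A$ and $A'$ give the same observations under $M$. The mask depends on $A'$, which Definition 1.1 permits.

**The new target is almost uniform.** Given $(\xi,A,M)$, the density of $A'_{Nn}$ is
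$$y\mapsto\mathbb E_{\phi'}\,g(y-\Lambda\zeta-\Lambda\sigma\sin\phi').$$
The functions $x\mapsto g(y-\Lambda x)$, $y\in\mathbb R$, are uniformly bounded and uniformly Lipschitz. By Lemma C.1(ii), the displayed density therefore differs from
$$\mathbb E_Z\,g(y-\Lambda\zeta-\Lambda Z),\qquad Z\sim\mathcal N(0,1),$$
by an amount that tends to zero in probability, uniformly in $y$. The latter function is at most $(1+\eta/8)/2$.

Choose $K$ so that $\mathbb P(\mathcal G^c)\le\eta/8$, and so that the conditional density is everywhere at most $(1+\eta/4)/2$ with probability at least $1-\eta/8$.

Let $\mathcal I$ and $\mathcal I'$ be the outputs on $(A,M)$ and $(A',M)$, computed with a common independent seed. They agree on $\mathcal G$. Validity for $(A',M)$ gives
$$1-\alpha\le\mathbb P(A'_{Nn}\in\mathcal I')\le\frac\eta8+\mathbb P(A'_{Nn}\in\mathcal I)\le\frac\eta4+\frac{1+\eta/4}{2}\,\mathbb E|\mathcal I|\le\frac\eta2+\frac{\mathbb E|\mathcal I|}{2}.$$
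Rearranging proves the theorem. ∎

*Proof of Corollary 3.5.* Suppose $\kappa_n\to0$. Put $\delta_n=(\kappa_n+1/N)^{1/4}$ and run Algorithm 1 with $\lambda=\sqrt{\delta_n}$. Markov's inequality, applied to $\|M\|_{\rm F}^2$, $m_n$ and $m_N$, shows that $\mathbb P(M\notin\mathcal M_{\delta_n})\to0$. For large $n$, Theorem 3.2 then gives
$$\mathbb E|\mathcal I\triangle\mathcal I^*|\le C\rho(f,\delta_n)+2\,\mathbb P(M\notin\mathcal M_{\delta_n})\to0.$$

Conversely, suppose $\kappa_n\ge\kappa$ along a subsequence, for some $\kappa\in(0,1)$. Apply Theorem 3.4 with $\eta=(1-\alpha)/2$. Along that subsequence, every valid method satisfies
$$\mathbb E|\mathcal I\triangle\mathcal I^*|\ge\mathbb E|\mathcal I|-\eta\ge1-\alpha.\qquad∎$$
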